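\documentclass[journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Recovery Implies Stability for Weak Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the necessary and sufficient condition for noiseless recovery of all $k$-sparse signals by weak orthogonal matching pursuit (WOMP) already makes the algorithm stable after exactly $k$ iterations. This holds for every normalized dictionary and at every noise level, with no assumption on the size of the coefficients. If $\rho$ is the weak parameter and $\theta_k<\rho$ is the exact recovery coefficient, the residual is at most $6(\rho-\theta_k)^{-2}$ times the best $k$-term error, and the exponent $2$ is optimal. We also bound the coefficient error in every $\ell_p$ norm by the $k$ largest correlations of the noise with the atoms, again with no factor growing with $k$. These results contain and strengthen the theorem of Yang and de Hoog based on the global 2-coherence.
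\end{abstract}

\section{Introduction}

Compressive sensing (CS) \cite{CRT,Do} is concerned with finding a vector $a\in\mathbb{R}^d$ from measurements
\begin{equation}\label{eq:model}
 f=\Phi a+w,
\end{equation}
where $\Phi\in\mathbb{R}^{n\times d}$ is a dictionary, $w$ is noise, and $a$ is \emph{$k$-sparse}, meaning that the number $\|a\|_0$ of its nonzero entries is at most $k$. Throughout, $1\le k<d$ and the columns (atoms) $\phi_i$ of $\Phi$ have unit $\ell_2$ norm. We write $a_{\min}$ for a nonzero entry of $a$ of least magnitude. Orthogonal matching pursuit (OMP) builds the support of $a$ one atom at a time. Its weak version WOMP \cite{Tem} accepts any atom whose correlation with the residual is within a factor $\rho\in(0,1]$ of the largest. Guarantees for these algorithms are usually stated through the following quantities.

\begin{defn}[\cite{CT}]
The \emph{restricted isometry constant} (RIC) $\delta_k$ is the least $\delta\ge0$ with $\big|\|\Phi a\|_2^2-\|a\|_2^2\big|\le\delta\|a\|_2^2$ for all $k$-sparse $a$.
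\end{defn}

\begin{defn}[\cite{YdH}]
The \emph{global 2-coherence} is
\[
 \nu_k:=\max_{|U|\le k}\ \max_{j\notin U}\Big(\sum_{i\in U}\langle\phi_i,\phi_j\rangle^2\Big)^{1/2}.
\]
The number $M:=\nu_1$ is the \emph{mutual coherence}.
\end{defn}

Yang and de Hoog \cite{YdH} proved that if
\begin{equation}\label{eq:YdH}
 \Delta:=\rho(1-\delta_k)-\sqrt{k}\,\nu_k>0
 \qquad\text{and}\qquad
 \|w\|_2\le\epsilon<\frac{\Delta}{1+\rho}|a_{\min}|,
\end{equation}
then WOMP finds the support in $k=\|a\|_0$ iterations, with squared error at most $\epsilon^2/(1-\delta_k)$. This extends a mutual coherence result of Donoho, Elad and Temlyakov \cite{DET}. For OMP, Mo \cite{Mo} later obtained the sharp RIC bound $\delta_{k+1}<1/\sqrt{k+1}$, and noisy versions were given in \cite{Wen,Liu}. All these conditions on $\Phi$ imply the exact recovery condition of Tropp \cite{Tropp}, which Cai and Wang \cite{CW} used directly in the noisy case. Each of these noisy support theorems needs $|a_{\min}|$ to be large compared with the noise, since its proof shows that no wrong atom is ever chosen.

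Without such an assumption, one compares the residual $r_s$ after $s$ iterations with the best $k$-term error
\[
 \sigma_k(f):=\min_{\|a\|_0\le k}\|f-\Phi a\|_2 .
\]
Stopping the analysis at the first wrong atom costs a factor $\sqrt k$ \cite{GMS,Tropp}. For instance, Tropp showed that OMP satisfies $\|r_k\|_2\le\sqrt{1+6k}\,\sigma_k(f)$ when $kM\le1/3$. This factor has been removed at the price of more iterations and other hypotheses. Livshitz \cite{Liv} proved $\|r_{2k}\|_2\le3\sigma_k(f)$ when $kM\le1/20$, and Zhang \cite{Zhang} obtained stability after $30k$ iterations when $\delta_{31k}<1/3$. Extensions of Zhang's theorem, including to WOMP, appear in \cite{Fou,LT,CDD}; see \cite{MMRT} for a recent account.

This raises the question of whether stability requires anything beyond noiseless recovery. We show that it does not: neither extra iterations, nor small coherence, nor a small RIC is needed. The main step is to prove that the exact recovery condition of order $k$ controls sets of more than $k$ atoms, so that the algorithm can be followed past its wrong choices. We obtain error bounds for $\ell_2$-bounded noise and for noise measured by its correlations with the atoms, together with examples that determine the order of the constants. Some of the dictionaries covered have $M\ge3/4$ for arbitrarily large $k$.

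\section{Exact Recovery Coefficient}

For an index set $U$, let $\Phi_U$ be the corresponding submatrix, $\Phi_U^\dagger$ its pseudoinverse, $G_U=\Phi_U^T\Phi_U$, and $P_U=\Phi_U\Phi_U^\dagger$. Vectors and matrices indexed by $U$ are padded with zeros when convenient, and $\Phi_\emptyset^\dagger=0$. The operator norm on $\ell_p$ is $\|\cdot\|_{p,p}$. The first quantity below is that of Tropp \cite{Tropp}, maximized over supports.

\begin{defn}
The \emph{exact recovery coefficient} and the \emph{lower restricted eigenvalue} of order $k$ are
\[
 \theta_k:=\max_{|U|\le k}\ \max_{j\notin U}\|\Phi_U^\dagger\phi_j\|_1,
 \qquad
 \lambda_k:=\min_{1\le|U|\le k}\lambda_{\min}(G_U).
\]
\end{defn}

Clearly $1-\delta_k\le\lambda_k\le1$. Our first lemma relates $\theta_k$ to the other indices. Parts a) and b) express the noiseless conditions of \cite{YdH} and \cite{Mo} in these terms.

\begin{lem}\label{lem:bridge}
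The following hold.
\begin{enumerate}[a)]
\item If $\delta_k<1$, then $\theta_k\le\sqrt k\,\nu_k/(1-\delta_k)$.
\item If $\delta_{k+1}<1$, then $\theta_k\le\sqrt k\,\delta_{k+1}/(1-\delta_{k+1}^2)^{1/2}$.
\item If $\theta_k<1$, then $\lambda_{k+1}\ge1-\theta_k$, and $\|G_U\|_{1,1}\le1/(1-\theta_k)$ whenever $|U|\le k+1$.
\end{enumerate}
\end{lem}

The second lemma shows that adding $l$ atoms to a set of size $k$ has an effect governed by $l/k$.

\begin{lem}\label{lem:extend}
Let $\theta_k\le\theta<1$, let $|U|=k+l$ with $0\le l\le k$, and put $\kappa=\theta l/k$.
\begin{enumerate}[a)]
\item $\lambda_{\min}(G_U)\ge\lambda_k-\kappa$.
\item If $j\notin U$ and $\alpha=\Phi_U^\dagger\phi_j$, then
\[
 \max_{V\subseteq U,\ |V|=k}\|\alpha_V\|_1\le\frac{\theta}{1-\kappa},
 \qquad
 \|\alpha\|_1\le\frac{\theta+\kappa}{1-\kappa}.
\]
\item If $\kappa\le(1-\theta)/4$, then $\|G_U^{-1}\|_{p,p}\le 8/(3\lambda_k)$ for $1\le p\le\infty$.
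\end{enumerate}
\end{lem}

\section{Main Results}

Algorithm~\ref{alg:womp} states WOMP with a fixed number of iterations; OMP is the case $\rho=1$. The requirement $i\notin S_s$ is automatic unless $\Phi^Tr_s=0$. Our upper bounds hold for every run, that is, for every admissible sequence of choices.

\begin{algorithm}
\caption{Weak Orthogonal Matching Pursuit (WOMP)}
\label{alg:womp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\rho\in(0,1]$, $\Phi$, $f$, $k$.
\STATE Set $S_0=\emptyset$, $x_0=0$, $r_0=f$.
\FOR{$s=0,\dots,k-1$}
\STATE Choose $i\notin S_s$ with $|\langle r_s,\phi_i\rangle|\ge\rho\|\Phi^Tr_s\|_\infty$.
\STATE Set $S_{s+1}=S_s\cup\{i\}$, \ $x_{s+1}=\Phi_{S_{s+1}}^\dagger f$, \ $r_{s+1}=f-\Phi x_{s+1}$.
\ENDFOR
\STATE \textbf{Output:} $\hat a=x_k$.
\end{algorithmic}
\end{algorithm}

Our only assumption on the dictionary is $\theta_k<\rho$. To allow the use of estimates, we fix any numbers $\theta$ and $\lambda$ with
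\begin{equation}\label{eq:hyp}
 \theta_k\le\theta<\rho,\qquad 0<\lambda\le\lambda_k .
\end{equation}
By Lemma~\ref{lem:bridge}, the choice $\lambda=1-\theta$ is always available. Put
\begin{equation}\label{eq:const}
 \gamma=\rho-\theta,\qquad
 N=1+\frac{5\rho\theta}{\gamma},\qquad
 K=\min\{k,N\},\qquad
 B=\frac{1+\theta}{\gamma}\sqrt{\frac K\lambda}.
\end{equation}
Note that $B\ge1$, and that $N\le5/\gamma$ whatever the value of $k$.

\begin{thm}\label{thm:l2}
Assume \eqref{eq:hyp}. Let $f=\Phi a+w$ with $\|a\|_0\le k$ and $\|w\|_2\le\epsilon$. After $k$ iterations of WOMP,
\begin{enumerate}[a)]
\item the residual satisfies $\|r_k\|_2\le(B+\theta)\,\epsilon$;
\item the estimate satisfies $\|\hat a-a\|_2\le5B\epsilon/\sqrt\lambda$;
\item if moreover $\|a\|_0=k$ and
\begin{equation}\label{eq:noise}
 \epsilon<\frac{\lambda\gamma}{\sqrt{1+\lambda\gamma^2}}\,|a_{\min}|,
\end{equation}
then $\supp(\hat a)=\supp(a)$ and $\|\hat a-a\|_2^2\le\epsilon^2/\lambda$.
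\end{enumerate}
\end{thm}

Parts a) and b) place no restriction on $\epsilon$. In particular, when \eqref{eq:noise} fails, WOMP still misses at most $25B^2\epsilon^2/(\lambda a_{\min}^2)$ indices of the support. For an orthonormal basis, a) gives the constant $1/\rho$.

The norm $\|w\|_2$ overstates the effect of noise that is spread over many directions. The next theorem uses only its $k$ largest correlations with the atoms,
\[
 \epsilon_p:=\max_{|U|=k}\|\Phi_U^Tw\|_p .
\]

\begin{thm}\label{thm:lp}
Assume \eqref{eq:hyp}. Let $f=\Phi a+w$ with $\|a\|_0\le k$ and $w$ arbitrary. After $k$ iterations of WOMP, for every $1\le p\le\infty$,
\[
 \|\hat a-a\|_p\le\frac{24}{\lambda\gamma}\Big(4\min\Big\{k,\frac N\lambda\Big\}\Big)^{1/p}\epsilon_p .
\]
\end{thm}

Taking $\lambda=1-\theta_k$ gives bounds in terms of the gap $\rho-\theta_k$ alone.

\begin{cor}\label{cor:gap}
Suppose $\gamma=\rho-\theta_k>0$. There is a constant $C_\gamma$, depending only on $\gamma$, such that after $k$ iterations of WOMP:
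\begin{enumerate}[a)]
\item $\|r_k\|_2\le6\gamma^{-2}\sigma_k(f)$ for every $f\in\mathbb{R}^n$;
\item if $f=\Phi x$ with $x\in\mathbb{R}^d$ arbitrary, then $\|\hat a-x\|_1\le C_\gamma\min_{\|a\|_0\le k}\|x-a\|_1$;
\item if $\|a\|_0\le k$ and $w\sim\mathcal N(0,\sigma^2I)$ in \eqref{eq:model}, then $\mathbb E\|\hat a-a\|_2^2\le C_\gamma\,\sigma^2k\log(2d/k)$.
\end{enumerate}
\end{cor}

For the global 2-coherence, Lemma~\ref{lem:bridge} gives the following.

\begin{cor}\label{cor:nu}
Suppose $\Delta=\rho(1-\delta_k)-\sqrt k\,\nu_k>0$. Let $f=\Phi a+w$ with $\|a\|_0\le k$ and $\|w\|_2\le\epsilon$. After $k$ iterations of WOMP,
\[
 \|r_k\|_2\le\frac{6\,\sigma_k(f)}{\Delta^{3/2}},\qquad
 \|\hat a-a\|_2\le\frac{23\,\epsilon}{\Delta^{3/2}},\qquad
 \|\hat a-a\|_p\le\frac{24\cdot20^{1/p}}{\Delta^{1+1/p}}\,\epsilon_p .
\]
If $\|a\|_0=k$ and $\epsilon<\Delta|a_{\min}|/\sqrt{1+\rho\Delta}$, then $\supp(\hat a)=\supp(a)$ and $\|\hat a-a\|_2^2\le\epsilon^2/(1-\delta_k)$.
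\end{cor}

\begin{rmk}
Since $\sqrt{1+\rho\Delta}<1+\rho$, the last assertion alone strictly improves the main theorem of \cite{YdH}. The algorithm there stops when $\|r_s\|_2\le\epsilon$. In Theorem~\ref{thm:l2}c) we have $\|r_k\|_2\le\epsilon$ and $\|r_s\|_2\ge\sqrt\lambda|a_{\min}|-\epsilon$ for $s<k$. So that rule stops at $s=k$ provided $2\epsilon<\sqrt\lambda|a_{\min}|$, which follows from \eqref{eq:YdH} for $\lambda=1-\delta_k$. By Lemma~\ref{lem:bridge}b), our theorems also apply whenever $\delta_{k+1}<\rho/\sqrt{k+\rho^2}$, which for OMP is the condition of \cite{Mo}.
\end{rmk}

\begin{rmk}
The condition $\theta_k<\rho$ holds if and only if every run of WOMP recovers every $k$-sparse $a$ from $\Phi a$ in $\|a\|_0$ iterations. This is essentially due to Tropp \cite{Tropp}. Sufficiency is the case $\epsilon=0$ of Theorem~\ref{thm:l2}, with $\|a\|_0$ in place of $k$. Conversely, recovery forces $\lambda_k>0$. Suppose that $\alpha=\Phi_U^\dagger\phi_j$ has $\|\alpha\|_1\ge\rho$, where $|U|\le k$ and $j\notin U$, and take $a=G_U^{-1}\sgn(\alpha)$. Then $\|\Phi_U^T\Phi a\|_\infty=1$ and $\langle\Phi a,\phi_j\rangle=\|\alpha\|_1$. Hence the best atom outside $U$ is an admissible first choice.
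\end{rmk}

We end with lower bounds.

\begin{thm}\label{thm:lower}
Let $k\ge8$ and $0<\theta<\rho\le1$, and define $\gamma$ and $K$ by \eqref{eq:const}. Suppose that either
\begin{enumerate}[(i)]
\item $\eta=k/(k+(k-1)\theta)$, or
\item $k$ is even and $2(1-\theta)\le\eta\le1/4$.
\end{enumerate}
Then there are a dictionary with $\theta_k=\theta$ and $\frac78\eta\le\lambda_k\le\eta$, a $k$-sparse $a$, a noise $w$ with $\Phi^Tw\ne0$, and a run of WOMP such that, for all $1\le p\le\infty$,
\[
 \|r_k\|_2\ge\frac{\sqrt K}{50\sqrt\eta\,\gamma}\|w\|_2,\qquad
 \|\hat a-a\|_2\ge\frac{\sqrt K}{50\,\eta\gamma}\|w\|_2,\qquad
 \|\hat a-a\|_p\ge\frac{K^{1/p}}{2000\,\eta\gamma}\,\epsilon_p .
\]
In case (i) the dictionary has $\Delta=\eta\gamma$ and $\eta>1/2$. In case (ii) it has $M\ge3/4$.
\end{thm}

\begin{rmk}
In both ranges, parts a) and b) of Theorem~\ref{thm:l2} are therefore optimal up to absolute factors, simultaneously in $k$, $\rho$, $\theta$ and $\lambda$. Now take $k\ge N$ and let $\theta$ tend to $\rho$. Case (i) shows that none of the exponents of $\Delta$ in the three bounds of Corollary~\ref{cor:nu} can be lowered. Case (ii), with $\rho=1$ and $\eta=2(1-\theta)$, shows the same for the exponent $2$ in Corollary~\ref{cor:gap}a). Thus general dictionaries behave differently from those satisfying $\Delta>0$, for which the exponent is $3/2$. Theorem~\ref{thm:lp} is matched in case (i) for all $p$, and in case (ii) for $p=\infty$. In case (ii) with $p<\infty$, a gap of order at most $\lambda^{-1/p}$ remains.
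\end{rmk}

\section{Conclusion}

We have shown that the condition characterizing noiseless recovery by WOMP also yields near-best $k$-term approximation and stability in every $\ell_p$ norm after exactly $k$ iterations. The constants can be taken to depend only on the gap $\rho-\theta_k$. For OMP, the best approximation constant valid for all $k$ and all dictionaries with $\theta_k\le\theta$ has order $(1-\theta)^{-2}$. Under the global 2-coherence condition, no restriction on the noise level is needed for stability, and the optimal order for fixed $\rho$ is $\Delta^{-3/2}$. We have not tried to optimize the numerical factors.

\appendix

We use the following standard facts. Let $j\notin U$, $U'=U\cup\{j\}$, $\alpha=\Phi_U^\dagger\phi_j$, $y=e_j-\alpha$ and $v=\Phi y=(I-P_U)\phi_j$. Then
\begin{equation}\label{eq:column}
 G_{U'}\,y=\|v\|_2^2\,e_j,\qquad \|v\|_2^2=1-\|\Phi\alpha\|_2^2 .
\end{equation}
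If $G_{U'}$ is invertible, the block inversion formula reads
\begin{equation}\label{eq:block}
 G_{U'}^{-1}=G_U^{-1}+yy^T/\|v\|_2^2 .
\end{equation}
Finally, let $V\subseteq U$, where $\Phi_V$ has independent columns, and let $u=\Phi_U^\dagger g$ for some $g\in\mathbb{R}^n$. Since $\Phi_V^\dagger P_U=\Phi_V^\dagger$,
\begin{equation}\label{eq:nested}
 \Phi_V^\dagger g=u_V+\sum_{i\in U\setminus V}u_i\,\Phi_V^\dagger\phi_i .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
Let $|U|\le k$ and $j\notin U$, with the notation above. Part a) follows from
\[
 \|\alpha\|_1\le\sqrt k\,\|G_U^{-1}\Phi_U^T\phi_j\|_2\le\frac{\sqrt k\,\nu_k}{1-\delta_k}.
\]

By \eqref{eq:column}, the restriction of $(G_{U'}-I)y$ to $U$ equals $\alpha$. Hence $\|\alpha\|_2^2\le\delta_{k+1}^2(1+\|\alpha\|_2^2)$, which gives b).

For c), we have $\|\Phi\alpha\|_2\le\|\alpha\|_1\le\theta_k$, so $\|v\|_2^2\ge1-\theta_k^2>0$. Thus any $k+1$ atoms are independent. By \eqref{eq:column}, column $j$ of $G_{U'}^{-1}$ is $y/\|v\|_2^2$, and its $\ell_1$ norm is at most $(1+\theta_k)/(1-\theta_k^2)$. Any index of $U'$ can play the role of $j$, so $\|G_{U'}^{-1}\|_{1,1}\le1/(1-\theta_k)$. This bounds the eigenvalues of $G_{U'}^{-1}$ and gives $\lambda_{k+1}\ge1-\theta_k$. Similarly, column $j$ of $G_{U'}$ is $e_j+G_U\alpha$, so $\|G_{U'}\|_{1,1}\le1+\theta_k\|G_{U'}\|_{1,1}$.
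\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
a) We may assume $l\ge1$. We average over subsets, as in the usual comparison of RICs of different orders \cite[Ch.~6]{FR}. Write $\lambda_{\min}(G_U)=1-D$, with unit eigenvector $u$. Let $V$ be a uniformly random subset of $U$ of size $m$. Since $I-G_U$ has zero diagonal,
\[
 \mathbb E\,u_V^T(I-G_V)u_V=\frac{m(m-1)}{(k+l)(k+l-1)}D,
 \qquad
 \mathbb E\|u_V\|_2^2=\frac m{k+l}.
\]
Therefore $(m-1)D/(k+l-1)\le1-\lambda_m$. Taking $m=k$ and $m=k+1$, and using Lemma~\ref{lem:bridge}c), we get
\[
 D=\frac{(k-1)D}{k+l-1}+\frac{lD}{k+l-1}\le1-\lambda_k+\frac{l\theta}k .
\]

b) Let $V$ index $k$ entries of $\alpha$ of largest magnitude, so that $\|\alpha_{U\setminus V}\|_1\le(l/k)\|\alpha_V\|_1$. By \eqref{eq:nested} with $g=\phi_j$,
\[
 \|\alpha_V\|_1\le\theta+\theta\|\alpha_{U\setminus V}\|_1\le\theta+\kappa\|\alpha_V\|_1 .
\]
This is the first bound. The second follows from $\|\alpha\|_1\le(1+l/k)\|\alpha_V\|_1$.

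c) Since $1-\theta\le\lambda_k$, part a) gives $\lambda_{\min}(G_U)\ge\frac34\lambda_k$. By \eqref{eq:column}, column $j$ of $G_U^{-1}$ equals $(G_U^{-1})_{jj}(e_j-\alpha)$ with $\alpha=\Phi_{U\setminus\{j\}}^\dagger\phi_j$. Here $\|\alpha\|_1\le1$, by the definition of $\theta_k$ if $l=0$ and by b) otherwise. This proves the claim for $p=1$. Symmetry gives $p=\infty$, and the Schur test gives the remaining $p$.
\end{proof}

\medskip
\noindent\emph{Notation for Theorems~\ref{thm:l2} and~\ref{thm:lp}.}
Fix a set $\Lambda\supseteq\supp(a)$ with $|\Lambda|=k$, and fix a run of WOMP. Put $S=S_k$, $R=\Lambda\setminus S$ and $t=|R|=|S\setminus\Lambda|$. Let $j_0,\dots,j_{t-1}$ be the indices of $S\setminus\Lambda$ in order of selection. For $0\le l\le t$ define
\[
 W_l=\{j_0,\dots,j_{l-1}\},\qquad U_l=\Lambda\cup W_l,\qquad V_l=U_l\setminus R .
\]
Then $V_l\subseteq V_t=S$, so $|V_l|\le k$.

For $l<t$, let $\tilde x_l$ and $\tilde r_l=f-\Phi\tilde x_l$ be the estimate and the residual just before $j_l$ is selected. The vector $\tilde x_l$ is supported in $V_l$, and $\tilde r_l$ is orthogonal to the atoms indexed by $W_l$. Set
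\[
 h_l=\|\Phi^T\tilde r_l\|_\infty,\qquad
 \alpha^l=\Phi_{U_l}^\dagger\phi_{j_l},\qquad
 y^l=e_{j_l}-\alpha^l,\qquad
 v_l=\Phi y^l=(I-P_{U_l})\phi_{j_l}.
\]
Since $\tilde r_l-w$ lies in the range of $\Phi_{U_l}$,
\[
 \langle w,v_l\rangle=\langle\tilde r_l,v_l\rangle
 =\langle\tilde r_l,\phi_{j_l}\rangle-\sum_{i\in\Lambda}\alpha^l_i\langle\tilde r_l,\phi_i\rangle .
\]
The selection rule therefore gives
\begin{equation}\label{eq:key}
 |\langle w,v_l\rangle|\ge\big(\rho-\|\alpha^l_\Lambda\|_1\big)h_l .
\end{equation}
Put $\tau=\rho\theta/(k\gamma)$, so that $N=1+5\tau k$. When Lemma~\ref{lem:extend} is applied to $U_l$, its parameter is
\begin{equation}\label{eq:kappa}
 \kappa=\frac{\theta l}k=\tau l\,\frac\gamma\rho\le\tau l\,(1-\theta)\le\tau l\,\lambda_k .
\end{equation}
Hence, for $l<t$ with $\tau l<1$,
\begin{equation}\label{eq:margin}
 \lambda_{\min}(G_{U_l})\ge\lambda(1-\tau l),\qquad
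 \rho-\|\alpha^l_\Lambda\|_1\ge\frac{\gamma-\rho\kappa}{1-\kappa}\ge\gamma(1-\tau l).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
If $t=0$, then $r_k=(I-P_\Lambda)w$ and $\hat a-a=\Phi_\Lambda^\dagger w$. Thus
\begin{equation}\label{eq:oracle}
 \|r_k\|_2\le\epsilon,\qquad\|\hat a-a\|_2\le\epsilon/\sqrt\lambda,
\end{equation}
and a) and b) hold. Now let $t\ge1$, and define
\[
 E=\|(P_{U_t}-P_\Lambda)w\|_2\le\epsilon,\qquad X_l=\|(P_{U_l}-P_{V_l})f\|_2 .
\]
As in Livshitz \cite{Liv}, we charge the wrong selections to the part of the noise orthogonal to the correct atoms. The vectors $v_l$ are mutually orthogonal, have norm at most one, and lie in the range of $P_{U_t}-P_\Lambda$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
 \sum_{l<t}\langle w,v_l\rangle^2\le E^2 .
\end{equation}

\emph{Step 1: some $X_l$ is small.}
Let $\mathcal L$ be the set of integers $l$ with $0\le l<t$ and $\tau l\le1/2$, and let $l\in\mathcal L$. Write
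\[
 g=(P_{U_l}-P_{V_l})f=(P_{U_l}-P_{V_l})\tilde r_l=\Phi c,\qquad\supp(c)\subseteq U_l .
\]
Since $P_{V_l}g=0$, we have $g=\sum_{i\in R}c_i(I-P_{V_l})\phi_i$. As $|V_l|\le k$, each $(I-P_{V_l})\phi_i$ is a combination of atoms whose coefficients have $\ell_1$ norm at most $1+\theta$. By \eqref{eq:margin},
\[
 X_l^2=\langle\tilde r_l,g\rangle\le(1+\theta)h_l\|c_R\|_1
 \le(1+\theta)h_l\frac{\sqrt t\,X_l}{\sqrt{\lambda(1-\tau l)}} .
\]
Together with \eqref{eq:key} and \eqref{eq:margin}, this yields
\begin{equation}\label{eq:Xl}
 (1-\tau l)^3X_l^2\le\frac{(1+\theta)^2\,t}{\lambda\gamma^2}\langle w,v_l\rangle^2 .
\end{equation}

We claim that $\Sigma:=\sum_{l\in\mathcal L}(1-\tau l)^3\ge t/K$. The term $l=0$ gives $\Sigma\ge1\ge t/k$, so it remains to show $\Sigma\ge t/N$. If $\tau=0$, then $\Sigma=t$. Otherwise
\[
 \Sigma\ge\int_0^{\min\{t,1/(2\tau)\}}(1-\tau u)^3\,du .
\]
If $\tau t\le1/2$, the integral equals $(1-(1-\tau t)^4)/(4\tau)$. This is at least $t/(1+4\tau t)$, because $(1-\tau t)^4\le1/(1+4\tau t)$. If $\tau t>1/2$, the integral equals $15/(64\tau)>1/(5\tau)$. In both cases $\Sigma\ge t/(1+5\tau t)\ge t/N$, as claimed.

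Summing \eqref{eq:Xl} over $\mathcal L$ and using \eqref{eq:bessel}, we find $l\in\mathcal L$ with
\begin{equation}\label{eq:good}
 X_l\le BE .
\end{equation}
We fix this $l$ for Steps 2 and 3.

\emph{Step 2: the residual.}
Consider the orthogonal projections $Q=P_{U_t}-P_S$ and $Q'=P_{U_t}-P_\Lambda$. We first show that
\begin{equation}\label{eq:angle}
 \|QQ'\|_{2,2}\le\theta .
\end{equation}
Let $\mathcal A$ be the convex hull of $\{\pm Q\phi_i:i\in R\}$, and $\mathcal A'$ that of $\{\pm Q'\phi_j:j\in W_t\}$. For $i\in R$ we have $Q\phi_i=\phi_i-P_S\phi_i$, and $Q'$ annihilates the atoms indexed by $\Lambda$. Therefore
\[
 Q'Q\phi_i=-\sum_{j\in W_t}(\Phi_S^\dagger\phi_i)_j\,Q'\phi_j\in\theta\mathcal A' .
\]
So $Q'\mathcal A\subseteq\theta\mathcal A'$. Exchanging $S$ and $\Lambda$ gives $Q\mathcal A'\subseteq\theta\mathcal A$. Hence $QQ'Q$ maps $\mathcal A$ into $\theta^2\mathcal A$. Since $\mathcal A$ is the unit ball of a norm on the range of $Q$, all eigenvalues of $QQ'Q=(QQ')(QQ')^T$ are at most $\theta^2$. This proves \eqref{eq:angle}.

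Since $QP_{V_l}=0$ and $QP_{U_t}=Q$,
\[
 Qf=Q(P_{U_l}-P_{V_l})f+Q(P_{U_t}-P_{U_l})w .
\]
The vector $(P_{U_t}-P_{U_l})w$ lies in the range of $Q'$ and has norm at most $E$. By \eqref{eq:good} and \eqref{eq:angle}, $\|Qf\|_2\le(B+\theta)E$. Consequently
\[
 \|r_k\|_2^2=\|Qf\|_2^2+\|(I-P_{U_t})w\|_2^2
 \le(B+\theta)^2E^2+\epsilon^2-E^2\le(B+\theta)^2\epsilon^2,
\]
which is a).

\emph{Step 3: the coefficients.}
Let $\bar a=\Phi_{V_l}^\dagger f$. The vector $\hat a-\bar a$ is supported in $S$, and
\[
 \|\Phi(\hat a-\bar a)\|_2=\|(P_S-P_{V_l})f\|_2\le\|(I-P_{V_l})f\|_2\le X_l+\epsilon .
\]
The vector $\bar a-a$ is supported in $U_l$, and
\[
 \|\Phi(\bar a-a)\|_2=\|(P_{V_l}-P_{U_l})f+P_{U_l}w\|_2\le X_l+\epsilon .
\]
We have $\lambda_{\min}(G_S)\ge\lambda$, and $\lambda_{\min}(G_{U_l})\ge\lambda/2$ by \eqref{eq:margin}. Hence
\[
 \|\hat a-a\|_2\le\frac{(1+\sqrt2)(B+1)\epsilon}{\sqrt\lambda}\le\frac{5B\epsilon}{\sqrt\lambda},
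\]
which is b).

\emph{Step 4: the support.}
Let $\supp(a)=\Lambda$, and suppose that $t\ge1$. Let $m\ge1$ be the number of indices of $\Lambda$ not selected before $j_0$. The vector
\[
 \Phi_\Lambda^T\tilde r_0=G_\Lambda\big(a-\tilde x_0+\Phi_\Lambda^\dagger w\big)
\]
has at most $m$ nonzero entries, each of magnitude at most $h_0$. Therefore
\[
 \sqrt m\,|a_{\min}|\le\|a-\tilde x_0\|_2\le\frac{\sqrt m\,h_0}\lambda+\frac{\|P_\Lambda w\|_2}{\sqrt\lambda}.
\]
By \eqref{eq:key}, $\gamma h_0\le\|(I-P_\Lambda)w\|_2$. The Cauchy--Schwarz inequality now gives
\[
 |a_{\min}|\le\frac{\|(I-P_\Lambda)w\|_2}{\lambda\gamma}+\frac{\|P_\Lambda w\|_2}{\sqrt\lambda}
 \le\frac{\sqrt{1+\lambda\gamma^2}}{\lambda\gamma}\,\epsilon,
\]
contrary to \eqref{eq:noise}. So $t=0$ and \eqref{eq:oracle} holds. Finally, \eqref{eq:noise} implies $\epsilon/\sqrt\lambda<|a_{\min}|$, so no entry of $\hat a$ on $\Lambda$ vanishes.
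\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Put $\xi=\Phi^Tw$. If $t=0$, then $\hat a-a=G_\Lambda^{-1}\xi_\Lambda$, and Lemma~\ref{lem:extend}c) gives the result.

Let $t\ge1$, and let $m\ge1$ be the number of integers $l$ with $0\le l<t$ and $\tau l\le1/4$. Either $m=t$ or $\tau m>1/4$, so $t/m\le N$. For $l<m$, \eqref{eq:kappa} gives $\kappa\le\gamma/(4\rho)\le(1-\theta)/4$. Write $H^l$ for $G_{U_l}^{-1}$, padded with zeros. Lemma~\ref{lem:extend} shows that, for $l<m$ and $1\le q\le\infty$,
\begin{equation}\label{eq:H}
 \|\alpha^l\|_1\le1,\qquad\|H^l\|_{q,q}\le\frac8{3\lambda},\qquad\|G_S^{-1}\|_{q,q}\le\frac8{3\lambda}.
\end{equation}

\emph{Step 1: a weighted form of \eqref{eq:key}.}
Fix $l<m$, and put $A=\|\alpha^l_\Lambda\|_1$ and $b_l=\|\alpha^l_{W_l}\|_1$. By Lemma~\ref{lem:extend}b),
\[
 0\le A\le\frac\theta{1-\kappa}<\rho,\qquad
 1-b_l\ge A+\frac{1-\theta-2\kappa}{1-\kappa}>0 .
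\]
Thus $(\rho-A)(1-b_l)\ge F(A)$, where $F(A)=(\rho-A)\big(A+\frac{1-\theta-2\kappa}{1-\kappa}\big)$. The function $F$ is concave, and at the endpoints
\[
 F(0)\ge\frac{\rho(1-\theta)}2\ge\frac\gamma2,\qquad
 F\Big(\frac\theta{1-\kappa}\Big)=(\gamma-\rho\kappa)\frac{1-2\kappa}{(1-\kappa)^2}\ge\frac{3\gamma}4\cdot\frac89\ge\frac\gamma2 .
\]
So $(\rho-A)(1-b_l)\ge\gamma/2$. Since $\langle w,v_l\rangle=\langle\xi,y^l\rangle$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:weighted}
 h_l\le\frac2\gamma(1-b_l)\sum_{i=1}^d|y_i^l|\,|\xi_i| .
\end{equation}

\emph{Step 2: no entry of $\xi$ is charged too often.}
Define
\[
 c_i=\frac1{2m}\sum_{l<m}(1-b_l)|y^l_i|,\qquad s_i^l=\sum_{j\in W_l}|H^l_{ij}| .
\]
Since $\|y^l\|_1\le2$, we have $\sum_ic_i\le1$. For $l\le m-2$, formula \eqref{eq:block} gives $H^{l+1}=H^l+y^l(y^l)^T/\|v_l\|_2^2$. In row $i$, the new entry in column $j_l$ has magnitude $|y^l_i|/\|v_l\|_2^2$. The entries in the columns $W_l$ change by a total of $b_l|y^l_i|/\|v_l\|_2^2$ in absolute value. As $\|v_l\|_2\le1$,
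\[
 s_i^{l+1}\ge s_i^l+(1-b_l)|y_i^l| .
\]
We sum over $l\le m-2$ and bound the term $l=m-1$ by one. By \eqref{eq:H},
\[
 2mc_i\le s_i^{m-1}+1\le\frac8{3\lambda}+1\le\frac4\lambda .
\]
Hence $c_i\le\omega:=\min\{1,2/(\lambda m)\}$. Since $\omega\ge1/k$, the weights $c_i/\omega$ lie in $[0,1]$ and have sum at most $k$. For finite $p$, H\"older's inequality then gives
\[
 \sum_ic_i|\xi_i|\le\Big(\sum_ic_i|\xi_i|^p\Big)^{1/p}\le\omega^{1/p}\epsilon_p .
\]
For $p=\infty$, the bound $\sum_ic_i|\xi_i|\le\epsilon_\infty$ is immediate. Averaging \eqref{eq:weighted} over $l<m$, we find $l<m$ with
\begin{equation}\label{eq:smallh}
 h_l\le\frac4\gamma\,\omega^{1/p}\epsilon_p .
\end{equation}

\emph{Step 3: the error.}
Fix this $l$. Put $z=\Phi_{U_l}^\dagger f=a+H^l\xi$ and $D=8h_l/(3\lambda)$. We have
\[
 z-\tilde x_l=H^l\Phi^T\tilde r_l,\qquad\hat a-\tilde x_l=G_S^{-1}\Phi_S^T\tilde r_l .
\]
By \eqref{eq:H}, both vectors have $\ell_\infty$ norm at most $D$. So $\|\hat a-z\|_\infty\le2D$.

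Since $\tilde x_l$ vanishes outside $V_l$, each $u\in\{z,\hat a\}$ has at most $t$ nonzero entries outside $V_l$, all of magnitude at most $D$. Applying \eqref{eq:nested} with $V=V_l$, $g=f$ and $U=U_l$ or $U=S$, we get $\|u-\Phi_{V_l}^\dagger f\|_1\le(1+\theta)tD$. So $\|\hat a-z\|_1\le4tD$. Combining the $\ell_1$ and $\ell_\infty$ bounds with \eqref{eq:smallh},
\[
 \|\hat a-z\|_p\le2D(2t)^{1/p}\le\frac{64}{3\lambda\gamma}(2t\omega)^{1/p}\epsilon_p .
\]
Also $|U_l|\le2k$, so \eqref{eq:H} gives $\|z-a\|_p\le\frac8{3\lambda}2^{1/p}\epsilon_p$. Both $2t\omega$ and $2$ are at most $4\min\{k,N/\lambda\}$, and $\gamma\le1$. Adding the two estimates completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take $\theta=\theta_k$ and $\lambda=1-\theta\ge\gamma$. Since $K\le N\le5/\gamma$, we have $B+\theta\le2\sqrt5\,\gamma^{-2}+1\le6\gamma^{-2}$. Part a) is Theorem~\ref{thm:l2}a) applied to a best $k$-term approximation of $f$.

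The constant in Theorem~\ref{thm:lp} is likewise bounded in terms of $\gamma$. For b), let $a$ attain the minimum and put $w=\Phi(x-a)$. Lemma~\ref{lem:bridge}c) gives $\|\Phi_U^T\phi_j\|_1\le1/\gamma$ for all $j$ and all $|U|=k$. Hence $\epsilon_1\le\|x-a\|_1/\gamma$, and Theorem~\ref{thm:lp} with $p=1$ applies.

For c), each $\xi_i=\langle w,\phi_i\rangle$ has law $\mathcal N(0,\sigma^2)$. By convexity,
\[
 \exp\Big(\frac{\mathbb E\,\epsilon_2^2}{4k\sigma^2}\Big)
 \le\mathbb E\exp\Big(\frac{\epsilon_2^2}{4k\sigma^2}\Big)
 \le\frac1k\sum_{i=1}^d\mathbb E\exp\Big(\frac{\xi_i^2}{4\sigma^2}\Big)=\frac{\sqrt2\,d}k .
\]
Now use Theorem~\ref{thm:lp} with $p=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nu}]
By Lemma~\ref{lem:bridge}a), we may take $\lambda=1-\delta_k$ and $\theta=\sqrt k\,\nu_k/\lambda$. Then $\lambda\gamma=\Delta\le1$ and $\lambda\gamma^2\le\rho\Delta$. From $N\le5/\gamma$ we get $N/\lambda\le5/\Delta$ and $B\le2\sqrt5\,\lambda\Delta^{-3/2}$. Substitute these in Theorems~\ref{thm:l2} and~\ref{thm:lp}, using a best $k$-term approximation of $f$ for the first bound.
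\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The noise will pay for the first few wrong selections, after which further wrong atoms are admissible without its help. The dictionary in case (i) is of the familiar equiangular type. That wrong selections tighten the coherence condition for recovery was shown by Herzet et al.\ \cite{HSIG}.

\emph{Step 1: the dictionary.}
Put $t=\lfloor k/8\rfloor$, $\Lambda=\{1,\dots,k\}$, $W=\{k+1,\dots,k+t\}$ and $\mu=\theta\eta/k$. With $J$ denoting all-ones blocks, let
\[
 \Gamma=\begin{pmatrix}G&\mu J\\ \mu J&(1+\beta)I-\beta J\end{pmatrix},
\]
where the $k\times k$ matrix $G$ has unit diagonal. In case (i), all its off-diagonal entries are $-\mu$, and $\beta=\mu$. In case (ii), we split $\Lambda$ into pairs, set $G_{ii'}=\eta-1$ for partners $i,i'$ and all other off-diagonal entries to zero, and take $\beta=\theta/(4k)$. In both cases
\begin{equation}\label{eq:params}
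 G\mathbf 1=\eta\mathbf 1,\qquad\mu\le\beta,\qquad\frac\theta{4k}\le\beta\le\frac\theta k .
\end{equation}

In a row of $\Gamma$ indexed by $\Lambda$, the off-diagonal magnitudes sum to $1-\eta+t\mu\le1-\frac78\eta$. In a row indexed by $W$, the sum is the same in case (i), and is at most $\frac14+\frac1{32}\le1-\frac78\eta$ in case (ii). By Gershgorin's theorem and the Schur test,
\begin{equation}\label{eq:Gamma}
 \lambda_{\min}(\Gamma)\ge\tfrac78\eta,\qquad\|\Gamma\|_{p,p}\le2 .
\end{equation}
Let $\Phi=\Gamma^{1/2}$. Its columns have unit norm, and $\frac78\eta\le\lambda_k\le\eta$. In case (ii), $M\ge1-\eta\ge3/4$.

\emph{Step 2: $\theta_k=\theta$.}
For $j\in W$ we have $\Phi_\Lambda^\dagger\phi_j=(\theta/k)\mathbf 1$, so $\theta_k\ge\theta$.

In case (i), $\nu_k=\sqrt k\,\mu$ and $\delta_k=(k-1)\mu=1-\eta$. So $\Delta=\eta\gamma$, and Lemma~\ref{lem:bridge}a) gives $\theta_k\le\theta$.

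In case (ii), let $|U|\le k$, $j\notin U$ and $\alpha=\Phi_U^\dagger\phi_j$. Put $l=|U\cap W|$ and $\zeta=(1+\theta)\mu l$. Then $\zeta\le2\eta l/k$, so $\zeta\le l/(2k)$ and $\zeta\le\eta/4$. Define weights on $U$ by
\[
 \pi_i=\begin{cases}
 1+\theta,&i\in W,\\
 (1+\zeta)/\eta,&i\in\Lambda\text{ and the partner of $i$ is in }U,\\
 1+\zeta,&i\in\Lambda\text{ and the partner of $i$ is not in }U.
 \end{cases}
\]
For any index $i$, let $T_i=\sum_{i'\in U\setminus\{i\}}|\Gamma_{ii'}|\pi_{i'}$. For $i\in U\cap\Lambda$, direct substitution gives $\pi_i-T_i=1$. For $i\in W$,
\[
 T_i\le(k-l)\mu\frac{1+\zeta}\eta+(1+\theta)\beta l
 \le\theta\Big(1-\frac lk\Big)\Big(1+\frac l{2k}\Big)+\frac{\theta l}{2k}\le\theta .
\]
For $i\in\Lambda\setminus U$,
\[
 T_i\le(1-\eta)(1+\zeta)+\zeta\le1-\frac\eta2\le\theta .
\]
Thus $\pi_i-T_i\ge1$ on $U$, and $T_j\le\theta$. The normal equations for $\alpha$ imply
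\[
 |\alpha_i|-\sum_{i'\in U\setminus\{i\}}|\Gamma_{ii'}||\alpha_{i'}|\le|\Gamma_{ij}|,\qquad i\in U .
\]
Multiplying by $\pi_i$ and summing, we obtain $\|\alpha\|_1\le\sum_{i\in U}(\pi_i-T_i)|\alpha_i|\le T_j\le\theta$.

\emph{Step 3: the run.}
Write $\psi_j=\phi_{k+j}$ for $1\le j\le t$. Put $\tau=\rho\theta/(k\gamma)$ and $m=\min\{t,\lceil5/\tau\rceil\}$, and take
\[
 a=\eta^{-1}\mathbf 1_\Lambda,\qquad w=2\gamma\sum_{j=1}^m\psi_j .
\]
We show that WOMP may select $\psi_1,\dots,\psi_t$ in this order. Suppose it has selected $\psi_1,\dots,\psi_l$, where $0\le l<t$. Put
\[
 u=2\gamma\max\{m-l,0\},\qquad x=\frac{\theta-\beta u}{1+\beta-\beta l},\qquad g=(1+\beta)x .
\]
Since $\langle\Phi a,\psi_j\rangle=\theta$, the vector
\[
 \Phi a+2\gamma\sum_{l<j\le m}\psi_j-x\sum_{j\le l}\psi_j
\]
is orthogonal to $\psi_1,\dots,\psi_l$. It differs from $f$ by an element of their span, so it equals $r_l$. For $j>l$, its inner product with $\psi_j$ is $g+2\gamma(1+\beta)$ if $j\le m$, and $g$ otherwise. Its inner product with every atom indexed by $\Lambda$ is $h=1+\mu(u-lx)$.

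By \eqref{eq:params} and $t\le k/8$, we have $\mu u\le\beta u\le\theta\gamma/4$, $0<x\le8/7$ and $\mu lx\le1/7$. Hence
\[
 g>0,\qquad g\ge\theta-\gamma/4,\qquad0<h\le1+\mu u\le1+\gamma/4 .
\]
In particular, $\psi_{l+1}$ has the largest correlation among the $\psi_j$. If $l<m$, then
\[
 \langle r_l,\psi_{l+1}\rangle\ge\theta-\gamma/4+2\gamma\ge\rho(1+\gamma/4)\ge\rho h .
\]
If $l\ge m$, then $u=0$, $h\le1$ and $l\ge5/\tau$. So $\beta l/(1+\beta)\ge\frac89\cdot\frac54\cdot\frac\gamma\rho\ge\frac\gamma\rho$, and
\[
 \langle r_l,\psi_{l+1}\rangle=\frac\theta{1-\beta l/(1+\beta)}\ge\frac\theta{1-\gamma/\rho}=\rho\ge\rho h .
\]
In both cases $\psi_{l+1}$ is admissible.

\emph{Step 4: the errors.}
However this run continues, $t$ indices of $\Lambda$ are unselected after $k$ iterations. At these indices, both $a-\hat a$ and the coefficient vector of $r_k$ equal $1/\eta$. By \eqref{eq:Gamma},
\[
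 \|\hat a-a\|_p\ge\frac{t^{1/p}}\eta,\qquad\|r_k\|_2^2\ge\frac{7t}{8\eta},\qquad\epsilon_p\le4\gamma m^{1/p}.
\]
Also $\|w\|_2\le2\gamma\sqrt m$, since distinct $\psi_j$ have negative inner products.

It remains to compare $t/m$ with $K=\min\{k,1+5\tau k\}$. If $\tau k\le1$, then $Km/t\le K\le6$. Otherwise $K\le\min\{k,6\tau k\}$, and $t\ge k/16$ gives
\[
 \frac{Km}t\le\frac{16K}k+\frac{80K}{\tau k}\le496 .
\]
Thus $t/m\ge K/500$, and the three lower bounds follow.
\end{proof}

\end{document}
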